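# How Many Features Does Sparse Linear Discriminant Analysis Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Row-sparse linear discriminant analysis (LDA) separates $K$ classes using $L=K-1$ discriminant vectors that share a small set of features. With $N$ samples, Wu, Wipf and Yun bound the number of features at a local minimum by $NL$, for every concave penalty alike. We ask whether more classes really require more features, and find that the curvature of the penalty decides. For the $\ell_q$ row penalty with $q<1$, let $\kappa=(2-q)/(1-q)$. For any data and any number of classes, local minimizers keep fewer than $\kappa N$ features and global minimizers keep fewer than $\kappa N/2$. Both constants are optimal, and Gaussian data attain the second. For fixed $K$, the worst-case number of features per sample jumps at values of $q$ determined by the classification of sums of $L$ projections. Apart from the jump points, we find this number exactly when $L\le 4$ or $L$ is a power of two, and outside one short interval otherwise. In contrast, the relevance vector machine penalty has strict local minimizers with $L(N-L)$ features.

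## 1 Introduction

Sparse LDA seeks a discriminative projection that depends on few of the measured features. Let $X\in\mathbb R^{N\times p}$ have centered, unit-norm columns, and let $Y$ be the indicator matrix of $K$ nonempty classes. Optimal scoring (Hastie et al., 1995) regresses the scored labels $T=Y\Theta\in\mathbb R^{N\times L}$ on $X$, where $T^\top T=I$ and $\mathbf 1^\top T=0$. Its row-sparse version is

$$\min_{B\in\mathbb R^{p\times L}}\ \|T-XB\|_F^2+\lambda\sum_i f(\|\beta^i\|_2),\tag{1}$$

where $\lambda>0$ and $\beta^i$ is the $i$th row of $B$. We take $L=K-1$, so that all admissible $\Theta$ differ by a rotation and $T$ can be fixed. Feature $i$ is *kept* if $\beta^i\ne0$.

The choice $f(t)=t$ gives the group Lasso method of (Merchante et al., 2012). General concave $f$ is studied in (Wu et al., 2015), whose Theorem 2 states that any local minimum can be achieved with at most $NL$ features. That work goes on to recommend a nonseparable penalty derived from the relevance vector machine (RVM) of (Tipping, 2001).

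The bound $NL$ allows each new class to bring $N$ new features, just as if the discriminant vectors were fitted separately. Yet sharing features is the purpose of a row penalty. We therefore ask for the true number, and for how it depends on the penalty.

Section 2 reviews the known bounds. Section 3 removes the dependence on $L$ for curved penalties and then studies the exact worst case for each $L$. Section 4 treats Gaussian features and the RVM. Complete proofs follow the references.

## 2 Limitations of Existing Sparsity Bounds

When $K=2$, the penalty is concave on each orthant, so its minima over $\{XB=\text{const}\}$ can be found at vertices. This gives at most $N$ features (Rao & Kreutz-Delgado, 1999; Chen et al., 2010). A recent counterpart for scalar-output networks with $\ell_q$ penalties appears in (Nakhleh & Nowak, 2025).

When $K>2$, the function $f(\|\beta\|_2)$ is concave along $\beta$ but curves upward in the other $L-1$ directions. The usual remedy is to freeze the direction of each row and count the linear constraints on the row lengths. This yields $NL$. For the group Lasso, the best bounds that we know to hold for all data have order $\min\{NL,N^2\}$ (Shenouda et al., 2024), and a quadratic count can be necessary in the related setting of weight decay (Jacot et al., 2022). Counting constraints cannot distinguish one concave penalty from another.

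A separate literature gives statistical guarantees for row penalties, with fast rates under a sparse truth and restricted eigenvalue conditions (Hu et al., 2017; Gaynanova, 2020). To our knowledge, no bound of order $N$ on the number of features, uniform in $X$ and $L$, has been given for local minimizers of (1).

## 3 Reexamining Row Sparsity

Fix $q\in[0,1)$ and assume that $f$ is twice continuously differentiable on $(0,\infty)$, with

$$f'(t)>0,\qquad -tf''(t)\ge(1-q)f'(t).\tag{2}$$

Equality holds for $f(t)=t^q$ when $q>0$. It also holds for $f(t)=\log t$ with $q=0$, in which case we sum over nonzero rows only. Throughout,

$$\kappa=\frac{2-q}{1-q}.$$

### 3.1 Bounds Valid for All $K$

Suppose that $B$ keeps $m$ features, forming the submatrix $\tilde X$. For each kept feature put

$$t_i=\|\beta^i\|_2,\qquad a_i=(\beta^i)^\top/t_i,\qquad w_i=f'(t_i)/t_i.$$

Let $A\in\mathbb R^{m\times L}$ have rows $a_i^\top$, and let $W=\operatorname{diag}(w)$. Up to a constant, these are the weights of the reweighted $\ell_2$ algorithm in (Wu et al., 2015). Let $H$ be the orthogonal projection of $\mathbb R^m$ onto the row space of $\tilde XW^{-1/2}$. We call $H_{jj}$ the *leverage* of feature $j$, and write $\circ$ for the entrywise product.

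**Lemma 1.** *Assume (2). If $B$ locally minimizes (1), even if only among matrices with the same zero rows, then*

$$H\circ AA^\top\succeq\kappa^{-1}I.\tag{3}$$

The left side has trace at most $\operatorname{rank}X$, whatever the value of $L$. This gives the first half of our main bound.

**Theorem 1.** *Assume (2).*

*(i) At every local minimizer of (1), each kept feature has leverage at least $1/\kappa$. Hence $m\le\kappa\operatorname{rank}X\le\kappa(N-1)$.*

*(ii) Suppose also that $q>0$ and that $f$ is finite and continuous at $0$. At every global minimizer, each kept feature has leverage at least $2/\kappa$. Hence $m\le(\kappa/2)\operatorname{rank}X$.*

*Both statements hold for any $X$ and $L$, and with any function of $XB$ in place of the squared loss.*

Thus the logarithmic penalty always keeps fewer than $2N$ features. The $\ell_{1/2}$ penalty keeps fewer than $3N$, and fewer than $1.5N$ at a global minimum. For $149$ training samples and $14$ classes, roughly the setting of the Ramaswamy data in (Wu et al., 2015), the bound of $1937$ becomes $444$ and $222$ for $\ell_{1/2}$.

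Part (ii) is constructive. At any stationary point, a feature with leverage below $2/\kappa$ can be deleted by a closed-form update that preserves $XB$ and strictly lowers the objective.

### 3.2 The Worst Case for Fixed $K$

Now let $f(t)=t^q$ with $0<q<1$. Let $M_N$ be the largest number of features kept by a local minimizer of (1), over all $p$, $X$ and $\lambda$. We have two upper bounds on $M_N/N$, namely $L$ and $\kappa$. Their minimum is not always the right answer.

Define

$$\mathcal S_L=\{s:\ sI_n\text{ is a sum of }L\text{ orthogonal projections in }\mathbb R^n\text{ for some }n\ge1\}.$$

This set was determined in (Kruglyak et al., 2002, 2003). Their complex matrices can be made real by doubling the dimension. One has $\mathcal S_1=\{0,1\}$, $\mathcal S_2=\{0,1,2\}$ and $\mathcal S_3=\{0,1,\frac32,2,3\}$. For $L\ge4$, put

$$b_L=\tfrac12\big(L+\sqrt{L^2-4L}\big).$$

Then $\mathcal S_L\cap[2,\infty)$ consists of the rationals in $[2,b_L]$ and two sequences decreasing to $b_L$. The sequences start at $L$ and $L-1$ and are generated by $s\mapsto L-s/(s-1)$.

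**Theorem 2.** *Fix $L$ and $0<q<1$.*

*(i) We always have*
$$\liminf_{N\to\infty}M_N/N\ \ge\ \sup\{s\in\mathcal S_L:s<\kappa\}.$$

*(ii) Suppose that $L\le4$, or $L$ is a power of two, or $\kappa\notin(b_L,L-1)$. Then for every $N$,*
$$M_N\le(N-1)\sup\{s\in\mathcal S_L:s\le\kappa\}.$$

The two suprema agree unless $\kappa$ is an isolated point of $\mathcal S_L$. Table 1 lists some consequences.

Table 1: Worst-case number of features per sample at a local minimum.

| Classes | Range | $\lim M_N/N$ |
|---|---|---|
| $K=2$ | $0<q<1$ | $1$ |
| $K=3$ | $0<q<1$ | $2$ |
| $K=4$ | $q<1/2$ | $2$ |
| $K=4$ | $q>1/2$ | $3$ |
| $K=5$ | $\frac2{k+2}<q<\frac2{k+1}$, for $k=1,2,\dots$ | $2+\frac2k$ |
| $K\ge6$ | $\kappa\le b_L$ | $\kappa$ |
| $K\ge6$ | $L-1<\kappa<L$ | $L-1$ |
| $K\ge6$ | $\kappa>L$ | $L$ |

Since $b_L>L-2$ for $L\ge5$, the constant in Theorem 1(i) is optimal as soon as $K\ge\kappa+3$. Beyond that point, additional classes do not change the limit. With five classes, the limit is a staircase in $q$ with infinitely many steps.

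Projections arise as follows. If every $a_i$ is a coordinate vector, the features split into $L$ groups, and (3) limits how much the spans of these groups may overlap. The main work in part (ii) is to show that arbitrary directions $a_i$ do no better.

We do not determine the limit at the jump points, or for $\kappa\in(b_L,L-1)$ when $L\ge5$ is not a power of two. That interval has length less than $1/(L-3)$. Within it, Theorems 1 and 2(i) place every limit point of $M_N/N$ in $[b_L,\kappa]$.

## 4 Random Features and Nonseparable Penalties

### 4.1 Global Minima with Gaussian Features

The designs behind Theorem 2 are highly structured. The global bound, however, is attained by pure noise.

**Theorem 3.** *Let $f(t)=t^q$ with $0<q<1$, and fix $\epsilon>0$. Let $N\to\infty$ and $L\to\infty$, with $p\ge\kappa N/2$ and $p=O(N)$. Fix the labels, and obtain $X$ by centering and normalizing the columns of a standard Gaussian matrix. With probability tending to one, for all sufficiently small $\lambda$, every global minimizer of (1) keeps between $(\kappa/2-\epsilon)N$ and $\kappa N/2$ features.*

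The number of classes may grow arbitrarily slowly. Although $N-1$ features suffice to fit the labels exactly, they are badly conditioned and need large coefficients. Extra features pay for themselves until there are about $\kappa N/2$ of them.

### 4.2 Special Case: The RVM Penalty

With its internal noise parameter set to $\lambda$, as in the standard RVM, the row-sparse objective of (Wu et al., 2015) is

$$\|T-XB\|_F^2+\lambda\min_{\gamma\ge0}\Big\{\sum_i\frac{\|\beta^i\|_2^2}{\gamma_i}+L\log\det(\lambda I+X\Gamma X^\top)\Big\},\tag{4}$$

where $\Gamma=\operatorname{diag}(\gamma)$. This penalty grows logarithmically, so one might expect a bound like $2N$. No such bound holds.

**Theorem 4.** *Let $d$ be a power of $4$ with $2L\le d\le N-L$. For any labels there is a centered design with unit-norm columns such that, for every $0<\lambda<1/(N-1)$, (4) has a strict local minimizer keeping $Ld$ features.*

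Taking $N=d+L$ gives $L(N-L)$ features, so $NL$ is asymptotically attained when $L=o(N)$. On the same data, the separable logarithmic penalty has no local minimizer with more than $2(N-1)$ features. The reason is that the concavity of (4) acts only through $X\Gamma X^\top$. When the features are well spread, that concavity is too weak to destabilize the dense solution.

## 5 Conclusion

Under (2), the number of features kept by sparse LDA is bounded in terms of the sample size and the curvature of the penalty alone. The optimal constants for $\ell_q$ are $\kappa$ at local minima and $\kappa/2$ at global minima. The RVM, which has recovery advantages described in (Wu et al., 2015), lacks this guarantee at its local minima. These results concern model size and do not rank the penalties by classification accuracy. It remains open whether Theorem 2(ii) holds without restriction on $L$ and $\kappa$.

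# Supplementary Material

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Discard the zero rows and put $Q=I-H$. The perturbations that preserve $\tilde XB$ are the matrices $W^{-1/2}C$ with $QC=C$. Write $c_i^\top$ for the rows of $C$. Along such a perturbation, the penalty has first derivative $\langle W^{1/2}B,C\rangle$, so stationarity gives

$$QW^{1/2}B=0.\tag{5}$$

By (2), the second derivative is

$$\sum_i\Big[\|c_i\|^2-\Big(1-\frac{f''(t_i)}{w_i}\Big)\langle a_i,c_i\rangle^2\Big]\le\|C\|_F^2-(2-q)\sum_i\langle a_i,c_i\rangle^2.\tag{6}$$

The map $\mathcal A:z\mapsto\operatorname{diag}(z)A$ is an isometry from $\mathbb R^m$ into $\mathbb R^{m\times L}$, with adjoint $C\mapsto(\langle a_i,c_i\rangle)_i$. At a local minimizer, the right side of (6) is nonnegative whenever $QC=C$. In operator norm, this says

$$\|Q\mathcal A\|^2=\|\mathcal A^*Q\|^2\le\frac1{2-q}.$$

Therefore $H\circ AA^\top=\mathcal A^*H\mathcal A=I-\mathcal A^*Q\mathcal A\succeq\kappa^{-1}I$. ∎

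For $f(t)=t^q$, (6) is an equality and the argument reverses. Thus (5), together with $H\circ AA^\top\succ\kappa^{-1}I$, makes $B$ a strict local minimizer of the penalty among matrices with the same support and the same fit.

**Proof of Theorem 1.** The diagonal of (3) gives $H_{jj}\ge1/\kappa$. Since $\operatorname{tr}H\le\operatorname{rank}X$, part (i) follows.

For part (ii), we may assume $Q_{jj}>0$, since otherwise $H_{jj}=1\ge2/\kappa$. We delete feature $j$ and refit, as in the pruning step of (Hassibi & Stork, 1993). Let $C=W^{1/2}B$, so that $\|c_j\|^2=t_jf'(t_j)$, and put

$$C'=C-\frac{Qe_jc_j^\top}{Q_{jj}},\qquad B'=W^{-1/2}C'.$$

Then $\tilde XB'=\tilde XB$, and row $j$ of $B'$ vanishes. By (5), $\|C'\|_F^2=\|C\|_F^2+\|c_j\|^2/Q_{jj}$.

Let $t_i'$ denote the row norms of $B'$. Since $v\mapsto f(\sqrt v)$ is concave,

$$\sum_{i\ne j}\big[f(t_i')-f(t_i)\big]\le\frac12\sum_{i\ne j}w_i(t_i'^2-t_i^2)=\frac{t_jf'(t_j)}2\Big(1+\frac1{Q_{jj}}\Big).$$

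By (2), $t^{1-q}f'(t)$ is nonincreasing. Integrating gives $f(t_j)-f(0)\ge t_jf'(t_j)/q$. The total change in the penalty is therefore at most

$$t_jf'(t_j)\Big[\frac12+\frac1{2Q_{jj}}-\frac1q\Big].$$

This is negative when $Q_{jj}>q/(2-q)$, which is the condition $H_{jj}<2/\kappa$. So at a global minimizer all leverages are at least $2/\kappa$, and summing them gives the bound. Neither argument changes $XB$, so the form of the loss is irrelevant. ∎

## B Proof of Theorem 2

### B.1 The Lower Bound

Fix $s\in\mathcal S_L$ with $1\le s<\kappa$, and choose projections with $\sum_kP_k=sI_n$. Taking the direct sum of the $L$ cyclic shifts of this family makes all ranks equal to $sn/L$. Taking further copies, we can arrange that $n+L\le N-1$ and $n=N-O(1)$.

Put $d=sn/L+1$ and $c=d^{-1/2}\mathbf 1\in\mathbb R^d$. Choose $V_k\in\mathbb R^{n\times d}$ with $V_kV_k^\top=P_k$ and $V_k^\top V_k=I-cc^\top$. Define

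$$U_k=\begin{bmatrix}V_k/\sqrt s\\ e_kc^\top\end{bmatrix},\qquad U=[U_1,\dots,U_L],\qquad T_0=\begin{bmatrix}0\\ I_L\end{bmatrix}.\tag{7}$$

Since $V_kc=0$, we have $UU^\top=I$. All columns of $U$ have the same norm.

Some isometry from $\mathbb R^{n+L}$ into $\mathbf 1^\perp\subset\mathbb R^N$ takes $T_0$ to $T$. After a common rescaling, it takes $U$ to a centered design with unit-norm columns. The rescaling is absorbed in $\lambda$, so we may work with $(U,T_0)$.

Let $B_0=U^\top T_0$. Then $UB_0=T_0$, and every row in group $k$ equals $d^{-1/2}e_k^\top$. Hence $W$ is scalar, $H=U^\top U$, and (5) holds. Moreover,

$$H\circ AA^\top=\bigoplus_kU_k^\top U_k=\bigoplus_k\Big(\frac{I-cc^\top}s+cc^\top\Big)\succeq s^{-1}I\succ\kappa^{-1}I.$$

So $B_0$ is a strict local minimizer of the penalty subject to $UB=T_0$.

Choose a closed ball around $B_0$ in which no row vanishes and $B_0$ is the only constrained minimizer. Let $B_\lambda$ minimize (1) on this ball. Comparison with $B_0$ shows that every limit point of $B_\lambda$ as $\lambda\to0$ is feasible and has penalty no larger than that of $B_0$. Hence $B_\lambda\to B_0$. For small $\lambda$, the point $B_\lambda$ is interior, so it is a local minimizer of (1). It keeps $Ld=sN-O(1)$ features. ∎

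### B.2 The Upper Bound

The next lemma uses a frame-potential argument in the style of (Casazza & Fickus, 2009).

**Lemma 2.** *If orthogonal projections $P_1,\dots,P_L$ in $\mathbb R^D$ satisfy $\sum_kP_k\preceq\kappa I$, then some $s\in\mathcal S_L$ satisfies $D^{-1}\sum_k\operatorname{rank}P_k\le s\le\kappa$.*

*Proof.* For an integer $t\ge2$, minimize $\operatorname{tr}Z^t$ over sums $Z=\sum_kP_k'$ of projections with the given ranks. The minimum exists by compactness and is at most $D\kappa^t$.

Conjugate $P_k'$ by $\exp(\epsilon E)$ with $E$ skew-symmetric. Differentiating at the minimizer gives $\operatorname{tr}(E[P_k',Z^{t-1}])=0$ for every such $E$. The commutator is itself skew-symmetric, so it vanishes. Since $Z\succeq0$, each $P_k'$ commutes with $Z$.

Restricting to the top eigenspace of $Z$ shows that its largest eigenvalue $s_t$ belongs to $\mathcal S_L$. Taking traces on that eigenspace shows that $s_t\in[0,L]$ is a fraction with denominator at most $D$. Finally,

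$$D^{-1}\operatorname{tr}Z\le s_t\le D^{1/t}\kappa.$$

Only finitely many values of $s_t$ are possible, so $s_t\le\kappa$ for large $t$. ∎

Consider a local minimizer with $m\ge1$ features. Let $\rho=\operatorname{rank}H\le N-1$, and write $H_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\mathbb R^\rho$ and $\sum_iu_iu_i^\top=I$. Put

$$S=\sum_iu_iu_i^\top\otimes a_ia_i^\top.$$

The vectors $u_i\otimes a_i$ have Gram matrix $H\circ AA^\top$. By Lemma 1, the projection $\Pi$ onto the range of $S$ satisfies

$$\operatorname{rank}\Pi=m,\qquad\Pi\preceq\kappa S.\tag{8}$$

In particular $m\le L\rho$, which proves part (ii) when $\kappa\ge L$.

For the remaining cases, take real symmetric $n\times n$ matrices $G_1,\dots,G_L$ with $G_jG_k+G_kG_j=2\delta_{jk}I$. These standard Clifford generators exist with $n=2^L$. For a unit vector $a$, the matrix $G(a)=\sum_ka(k)G_k$ is orthogonal.

*The case $L-1\le\kappa<L$.* Suppose that $m>(L-1)\rho$. For $V\in\mathbb R^{\rho\times n}$, define

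$$z_j=\sum_k(VG_ke_j)\otimes e_k,\qquad j=1,\dots,n.$$

Requiring every $z_j$ to lie in the range of $\Pi$ imposes $n(L\rho-m)<n\rho$ linear equations on $V$. So there is a nonzero solution. For this solution, (8) gives

$$L\|V\|_F^2=\sum_j\|z_j\|^2\le\kappa\sum_jz_j^\top Sz_j=\kappa\sum_i\|u_i^\top VG(a_i)\|^2=\kappa\|V\|_F^2.$$

This contradicts $\kappa<L$. Hence $m/\rho\le L-1\in\mathcal S_L$. Since $\kappa>2$, all cases with $L\le3$ are now covered.

*The case $L\ge5$ and $\kappa\le b_L$.* Here the supremum in part (ii) equals $\kappa$, and Theorem 1 applies.

*The case where $L$ is a power of two.* We use a construction akin to the Hamming-type fermion codes of (Hastings, 2017). Index the coordinates of $\mathbb R^L$ by a vector space over $\mathbb F_2$. Define orthogonal operators on $\mathbb R^L\otimes\mathbb R^n$ by

$$O_k(e_j\otimes v)=e_{j+k}\otimes G_jv.$$

For a unit vector $a$, each map $E_k:v\mapsto O_k(a\otimes v)$ is an isometry. For $k\ne l$,

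$$E_k^\top E_l=\sum_ja(j)\,a(j+k+l)\,G_jG_{j+k+l}=0,$$

because the terms indexed by $j$ and $j+k+l$ cancel. The $L$ ranges are thus orthogonal, and by dimension they fill the space. In other words,

$$\sum_kO_k(aa^\top\otimes I_n)O_k^\top=I\quad\text{for every unit vector }a.\tag{9}$$

Now set $P_k=(I_\rho\otimes O_k)(\Pi\otimes I_n)(I_\rho\otimes O_k)^\top$. These are $L$ projections of rank $mn$ in dimension $\rho Ln$. By (8) and (9),

$$\sum_kP_k\preceq\kappa\sum_iu_iu_i^\top\otimes I=\kappa I.$$

Lemma 2 gives $s\in\mathcal S_L$ with $m/\rho\le s\le\kappa$. ∎

## C Proof of Theorem 3

Put $r=N-1$ and identify $\mathbf 1^\perp$ with $\mathbb R^r$. We first work with independent columns $x_i\sim\mathcal N(0,I/r)$. Write $h(y)=y/(1+y)$. The next lemma is a one-sided form of the resolvent equation of (Silverstein & Bai, 1995), made uniform over the weights.

**Lemma 3.** *Fix $\nu,C>0$ and $0<\eta\le1/3$, and put $R(\gamma)=(\eta I+X\Gamma X^\top)^{-1}$. With probability tending to one, every $\gamma\in\mathbb R_+^p$ with*

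$$\sum_i\gamma_i^\nu\le Cr\qquad\text{and}\qquad\operatorname{tr}T^\top R(\gamma)T\le L$$

*satisfies $\sum_ih(\gamma_i)\ge r-\eta(6r+p)$.*

*Proof.* Choose a multiple $M$ of $\eta$ with $CM^{-\nu}\le\eta^2$. The grid $\{0,\eta,\dots,M,\infty\}^p$ has $e^{O(r)}$ points. At points with infinite entries, define $R$ as a monotone limit. We need two estimates on this grid.

First, by rotation invariance of $X$, we may take $T$ to be the first $L$ columns of an independent Haar matrix in $SO(r)$. Given $X$, the function $L^{-1}\operatorname{tr}T^\top RT$ has mean $r^{-1}\operatorname{tr}R$ and Lipschitz constant at most $2/(\eta\sqrt L)$. A function on $SO(r)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-crt^2}$, for an absolute $c>0$ (Meckes, 2019, Chapter 5). Since $L\to\infty$, a union bound gives, with probability tending to one,

$$r^{-1}\operatorname{tr}R\le L^{-1}\operatorname{tr}T^\top RT+\eta\quad\text{at every grid point}.\tag{10}$$

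Second, at a finite grid point, $r^{-1}\operatorname{tr}R$ has gradient $-2R^2X\Gamma/r$ in $X$. It is therefore $2\sqrt M\eta^{-3/2}/r$-Lipschitz in the standard Gaussian matrix $\sqrt rX$. By Gaussian concentration, a deviation of $\eta$ has probability $e^{-\Omega(r^2)}$. So, with probability tending to one,

$$r^{-1}\mathbb E\operatorname{tr}R\le r^{-1}\operatorname{tr}R+\eta\quad\text{at every finite grid point}.\tag{11}$$

Given $\gamma$ as in the lemma, round it up to a grid point $\gamma'$. At most $\eta^2r$ entries become infinite. Replace those entries by zero to obtain $\gamma''$. Then $R(\gamma')\preceq R(\gamma)$, while $R(\gamma'')-R(\gamma')$ has rank at most $\eta^2r$ and norm at most $1/\eta$. Let $\sigma$ be the value at $\gamma''$ of the deterministic function $r^{-1}\mathbb E\operatorname{tr}R$. Estimates (10) and (11) yield $\sigma\le1+3\eta$.

For any fixed finite grid point $\gamma''$, the Sherman–Morrison formula gives

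$$r=\eta\operatorname{tr}R+\sum_ih(\gamma_i''x_i^\top R_{-i}x_i),$$

where $R_{-i}$ omits column $i$. By independence,

$$\mathbb E\,x_i^\top R_{-i}x_i=r^{-1}\mathbb E\operatorname{tr}R_{-i}\le\sigma+\frac1{\eta r}.$$

Take expectations and use the concavity of $h$. For large $r$, every grid point with $\sigma\le1+3\eta$ then satisfies

$$r\le2\eta r+(1+4\eta)\sum_ih(\gamma_i'').$$

Finally $h(\gamma_i'')\le h(\gamma_i)+\eta$, which gives the claim. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1(ii). For the lower bound, consider first the problem of minimizing $\Phi(B)=\sum_it_i^q$ subject to $XB=T$. Put

$$\nu=\frac q{2-q}=1-\frac2\kappa,\qquad V(B)=\frac{\Phi(B)^{1+\nu}}{L^\nu},\qquad v(x)=\frac x{(x-1)^\nu}.$$

The function $v$ is strictly decreasing on $(1,\kappa/2]$.

*A good feasible point.* Take the minimum Frobenius norm solution on the first $m=\lceil\kappa r/2\rceil$ columns. The squared norm of each of its columns has the law of $r/\chi^2_{m-r+1}$, which converges in mean to $(\kappa/2-1)^{-1}$. Hölder's inequality gives

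$$V(B)\le m\big(\|B\|_F^2/L\big)^\nu=\big(v(\kappa/2)+o_P(1)\big)r.\tag{12}$$

*Smaller supports cost more.* Fix $x\in(1,\kappa/2)$. Let $B$ be feasible, with at most $xr$ nonzero rows and $V(B)\le v(x)r$. Set $\gamma_i=t_i^{2-q}\Phi(B)/L$. Summing over nonzero rows,

$$\sum_it_i^2/\gamma_i=L,\qquad\sum_i\gamma_i^\nu=V(B).$$

The first identity gives $T=X\Gamma^{1/2}Z$ with $\|Z\|_F^2=L$. Hence $\operatorname{tr}T^\top R(\gamma)T\le L$, and Lemma 3 applies.

Let $\psi(z)=(z/(1-z))^\nu$, so that $\gamma_i^\nu=\psi(h(\gamma_i))$. Differentiation shows that $\psi(z)/z$ is minimized at $z=1-\nu$, and that $\psi$ is convex for $z\ge(1-\nu)/2$. Replacing $\psi$ on $[0,1-\nu]$ by its chord therefore gives a convex increasing function $\hat\psi\le\psi$.

Apply Jensen's inequality to $n=\lceil xr\rceil$ indices containing the support of $B$:

$$V(B)\ge n\,\hat\psi\Big(\frac{r-\eta(6r+p)}n\Big).$$

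Since $1/x>1-\nu$, we have $x\hat\psi(1/x)=v(x)>v(\kappa/2)$. Choosing $\eta$ small, we obtain $\delta>0$ with the following property. With probability tending to one, every feasible $B$ with at most $xr$ nonzero rows has $V(B)\ge(v(\kappa/2)+\delta)r$.

*Normalization and positive $\lambda$.* The column norms converge uniformly to one in probability. Normalizing them preserves supports and changes $V$ by a uniform factor $1+o_P(1)$. Comparing with (12), every constrained global minimizer keeps more than $xr$ features with probability tending to one.

As $\lambda\to0$, global minimizers of (1) remain bounded, and their limit points are constrained global minimizers. The number of nonzero rows is lower semicontinuous, so the same count holds for all sufficiently small $\lambda$. Taking $x>\kappa/2-\epsilon$ completes the proof. ∎

## D Proof of Theorem 4

When $d$ is a power of $4$, the space $\mathbb R^d$ contains $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Take a vector $b$ from one basis, and let the orthogonal matrices $O_1,\dots,O_L$ have $L$ of the other bases as their columns. Choose the column signs so that $O_k^\top b=c=d^{-1/2}\mathbf 1$.

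Put $n=d-1$ and $D=n+L\le N-1$. Identify $\mathbb R^n$ with $b^\perp$, and let $E=I-bb^\top$. Use the design (7) with $s=L$ and $V_k=EO_k$. As in Section B.1, we may work with $(U,T_0)$. The rescaling is now absorbed in $\gamma$, and the unused dimensions add a constant to (4).

Let $F(B,\gamma)$ denote (4) before minimization over $\gamma$, and put $\Sigma=\lambda I+U\Gamma U^\top$. For $\gamma>0$, the unique minimizer over $B$ is $\Gamma U^\top\Sigma^{-1}T_0$. The minimum value is $\lambda\mathcal L(\gamma)$, where

$$\mathcal L(\gamma)=\operatorname{tr}T_0^\top\Sigma^{-1}T_0+L\log\det\Sigma.$$

*Stationarity.* At $\gamma^*=(1/D-\lambda)\mathbf 1>0$, we have $\Sigma=I/D$. Every column $u$ of $U$ satisfies $\|u\|^2=D/(Ld)$ and $\|T_0^\top u\|^2=1/d$. Each partial derivative of $\mathcal L$ therefore equals $-D^2/d+LD\cdot D/(Ld)=0$.

*Curvature.* Consider a direction $\delta$ whose $k$th block is $\tau_k\mathbf 1+y_k$, with $y_k\perp\mathbf 1$. Put $\Delta=U\operatorname{diag}(\delta)U^\top$. The second derivative of $\mathcal L$ in this direction is

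$$LD^2\Big[\frac{2D}L\|\Delta T_0\|_F^2-\|\Delta\|_F^2\Big].\tag{13}$$

The lower right block of $\Delta$ is $\operatorname{diag}(\tau)$. The upper right block has columns $V_ky_k/\sqrt{Ld}$, so its squared norm is $\|y\|^2/(Ld)$. The upper left block is

$$\bar\tau E+\frac{EZE}L,\qquad\text{where}\quad\bar\tau=\frac1L\sum_k\tau_k,\quad Z=\sum_kO_k\operatorname{diag}(y_k)O_k^\top.$$

Two distinct summands of $Z$ have inner product $(\mathbf 1^\top y_k)(\mathbf 1^\top y_l)/d=0$, so $\|Z\|_F^2=\|y\|^2$. Also $\operatorname{tr}Z=b^\top Zb=0$, so $EZE$ is orthogonal to $E$. Consequently,

$$\|\Delta T_0\|_F^2=\|\tau\|^2+\frac{\|y\|^2}{Ld},\qquad\|\Delta\|_F^2\le\frac DL\|\tau\|^2+\Big(\frac1{L^2}+\frac2{Ld}\Big)\|y\|^2.$$

The bracket in (13) is thus at least

$$\frac DL\|\tau\|^2+\frac{d-2}{L^2d}\|y\|^2,$$

which is positive for $\delta\ne0$. Hence $\gamma^*$ is a strict local minimizer of $\mathcal L$. It follows that $(B^*,\gamma^*)$ is a strict local minimizer of $F$, where $B^*=(1-\lambda D)U^\top T_0$ has $Ld$ nonzero rows.

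*Return to (4).* By the Cauchy–Binet formula, $\det\Sigma$ is a polynomial in $\gamma$ with nonnegative coefficients. So when $B$ has no zero row, $F(B,\cdot)$ is strictly convex and coercive in $\log\gamma$. Its minimizer is then unique and continuous in $B$, and it equals $\gamma^*$ at $B^*$. Therefore $B^*$ is a strict local minimizer of $\min_\gamma F(B,\gamma)$, which is (4). ∎
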